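# Recovering subtree groups from error-prone compositions without replicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In tree-aggregated compositional regression, the taxa in a subtree share a coefficient, and measurement error breaks these groups apart. The existing remedy estimates the latent coefficients, using a known error covariance or technical replicates. We show that the groups can be recovered, up to a few splits, with neither, even when the coefficients are not identified. Suppose the error covariance lies in a given Lipschitz family with $k$ unknown parameters, whose members have norm below $2(\sqrt2-1)\approx0.83$ times the smallest eigenvalue of the observed covariance. Then, for almost all group coefficients and with no further condition on the latent covariance, the correction giving the fewest groups misses at most $k$ true splits and adds at most $k$ false ones. The bound on missed splits and the constant are sharp, and the exceptional set cannot be removed.

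For sub-Gaussian data and random sub-Gaussian coefficients with bounded conditional densities, we give an estimator whose error bound is free of the number of taxa. With $K$ true splits, coefficients on a common scale $\rho$ and noise level $\sigma$, the expected number of wrong splits is at most of order $K\{(K+\sigma^2/\rho^2)/n\}^{1/2}+k$, up to a factor $\log K$. The running time is polynomial for fixed $k$. If errors are independent across taxa and their variance is an unknown Lipschitz function of a taxon characteristic, a larger search attains the same bound with $\sqrt K$ in place of $k$. Lower bounds on complete binary trees match both rates up to a factor $\log K$.

## 1 Introduction

Log-contrast regression relates an outcome to predictors recorded as proportions (Aitchison and Bacon-Shone, 1984). When the predictors are taxa, one often wants to know whether an association belongs to a genus, a family or a larger clade. Tree-aggregated regression answers this by partitioning the leaves of a tree into subtrees with a common coefficient (Yan and Bien, 2021; Bien et al., 2021).

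Li and Wang (2026) observed that measurement error can split such a subtree, and asked when the latent partition can be recovered. Their estimator, TARCO, subtracts the error covariance, estimates the coefficients, and thresholds the coefficient range in each subtree. Like other high-dimensional corrections, it needs that covariance to be known or estimated (Loh and Wainwright, 2012; Datta and Zou, 2017; Belloni et al., 2017). Studies without replicates may have to borrow them from elsewhere (Zhao et al., 2026). The obstacle is that Gaussian data only confine the coefficients to a set (Reiersøl, 1950; Klepper and Leamer, 1984).

Identification can be restored by non-Gaussianity (Ben-Moshe, 2021), known restrictions satisfying rank conditions (Geraci, 1976), or several exact linear relations (Gupta et al., 2026). Variables can also be selected without correction when errors are small (Rosenbaum and Tsybakov, 2010), covariates are uncorrelated (Chen and Caramanis, 2013), or the two covariances satisfy an algebraic constraint (Sørensen et al., 2015). We ask whether the partition can be recovered without these assumptions.

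Our answer rests on an asymmetry. A wrong correction can create many false splits, but tuning $k$ parameters can erase at most $k$ true ones. This holds for almost all coefficients, provided the error stays below an explicit fraction of the observed variance (Theorem 4). It is therefore enough to try each candidate correction and keep the coarsest fit. For sub-Gaussian data and random coefficients, the cost of this search is an additive term, the logarithm of the number of candidates (Theorem 9). On complete binary trees, the resulting rates are minimax up to a logarithm for a parametric and a nonparametric error family (Theorem 11).

Preferring the sparsest explanation outside a null set is familiar from causal discovery (Raskutti and Uhler, 2018). Our use of random coefficients follows smoothed analysis (Spielman and Teng, 2004). Closest in spirit are Katiyar et al. (2019) and Zahin et al. (2022), who identify Gaussian graphical models up to an equivalence class under unknown independent noise. Section 2 gives the identification result and the estimator, and Section 3 the finite-sample theory. Proofs are in the Supplementary Material.

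## 2 Method

### 2.1 Model setup and tree parameterization

Let $\mathcal B=\{b\in\mathbb R^p:\mathbf 1^\top b=0\}$, and let $P$ be the orthogonal projection onto $\mathcal B$. All matrices act on $\mathcal B$, and $\|\cdot\|$ is the Euclidean or operator norm. A latent composition $X_i$ has centered log-ratios $Z_i=P\log X_i$. With all variables centered at their population means, the model is
$$y_i=Z_i^\top\beta^*+e_i,\qquad \beta^*\in\mathcal B,\qquad i=1,\dots,n.$$

The taxa are the leaves of a rooted tree in which each internal node has at least two children. For an internal node $u$, let $H_u$ consist of the contrasts that vanish outside the subtree of $u$ and are constant on the subtree of each child. Its dimension is the number of children minus one. The spaces $H_u$ are orthogonal and span $\mathcal B$. This is the decomposition into balances (Egozcue and Pawlowsky-Glahn, 2005).

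For a set $A$ of internal nodes, put $H_A=\bigoplus_{u\in A}H_u$ and $d(A)=\dim H_A$. Write $P_A$ for the projection onto $H_A$, and $b_A=P_Ab$.

**Definition 1 (Splits and groups).** A *split set* is a set $M$ of internal nodes containing all ancestors of its members. Its *groups* are the leaf sets of the maximal subtrees that contain no node of $M$. There are $d(M)+1$ groups, and $H_M$ is the space of contrasts that are constant on each. We call $d(M)$ the number of splits and measure error by
$$\operatorname{dist}(M,M')=d(M\setminus M')+d(M'\setminus M).$$
For $b\in\mathcal B$, let $M(b)$ be the smallest split set with $b\in H_{M(b)}$.

The groups of $M(\beta^*)$ are the maximal constant subtrees, which are the target of Li and Wang (2026).

### 2.2 Measurement error model

Multiplicative errors in the abundances give observed log-ratios $\widetilde Z_i=Z_i+U_i$. We take $Z_i$, $U_i$ and $e_i$ to be mutually independent, with mean zero and finite variances, and i.i.d. over $i$. Write
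$$\Sigma=\operatorname{cov}(\widetilde Z_i)=\Sigma_Z+\Sigma_U,\qquad q=\mathbb E(\widetilde Z_iy_i)=\Sigma_Z\beta^*.$$
If the log-errors are independent across taxa with variances $s_j$, then $\Sigma_U=P\operatorname{diag}(s)P$. Equal variances give a multiple of the identity $I$ on $\mathcal B$.

There are no replicates. Instead we have a family $\mathcal U$ of candidates for $\Sigma_U$. Each $\Gamma\in\mathcal U$ with $\Gamma\prec\Sigma$ gives a corrected coefficient
$$\beta(\Gamma)=(\Sigma-\Gamma)^{-1}q.$$
For Gaussian data, the model with coefficient $\beta(\Gamma)$ and error covariance $\Gamma$ reproduces the observed law whenever $q^\top\beta(\Gamma)\le\operatorname{var}(y_i)$. Even a known partition need not identify the coefficients. For example, if $\beta^*\in H_M$ and $\Sigma$ maps $H_M$ into itself, then every $\beta(tI)$ lies in $H_M$.

### 2.3 Tree groups under a wrong correction

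**Condition 2 (Reliability).** Every $\Gamma\in\mathcal U\cup\{\Sigma_U\}$ satisfies $0\preceq\Gamma\preceq\tau^2I$, and for some $\kappa>0$,
$$h^\top\Sigma h\ge(c_*\tau^2+\kappa)\|h\|^2\qquad(h\in\mathcal B).\tag{1}$$
Here $c_*=(1+\sqrt2)/2$. We may instead take $c_*=1$ if all these $\Gamma$ map each $H_u$ into itself, as multiples of $I$ do.

In the simulation design of Li and Wang (2026), $\Sigma_Z\succeq I/3$ and $\Sigma_U=I$. The condition then holds for $\mathcal U=\{tI:0\le t\le\tau^2\}$ with any $\tau^2\in[1,4/3)$.

The next lemma says that no change of correction lets one set of nodes imitate the effect of a disjoint set. Its proof is an operator-angle bound of the kind studied by Gustafson (1968).

**Lemma 3.** *Assume Condition 2. Let $F$ be a set of internal nodes, $x\in H_F$, $z\in\mathcal B$ with $z_F=0$, and $h=z-x$. Then for every $\Gamma\in\mathcal U$,*
$$h^\top\{(\Sigma-\Gamma)z-\Sigma_Zx\}\ge\kappa\|h\|^2.$$
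*Inequality (1) is needed only for this $h$.*

**Theorem 4 (One split per unknown parameter).** *Let $\mathcal U=\{\Gamma_t:t\in[0,1]^k\}$ with $t\mapsto\Gamma_t$ Lipschitz, and assume Condition 2. Fix a split set $M^*$. For Lebesgue-almost every $\beta^*\in H_{M^*}$, the following hold.*

*(a) $d\{M^*\setminus M(\beta(\Gamma))\}\le k$ simultaneously for all $\Gamma\in\mathcal U$.*

*(b) If $\Sigma_U\in\mathcal U$ and $M$ has the fewest groups among the sets $M(\beta(\Gamma))$, then*
$$d(M\setminus M^*)\le d(M^*\setminus M)\le k.\tag{2}$$

*If $\beta^*$ is confined to a subspace of $H_{M^*}$ of codimension $r$, both statements hold almost everywhere on that subspace with $k+r$ in place of $k$.*

Taking $\mathcal U=\{0\}$ shows that, under Condition 2, uncorrected regression almost never merges true groups.

A nonempty $M^*\setminus M$ contains a node of $M^*$ with no child in $M^*$. Hence (2) gives **exact recovery** if every such node has at least $k+2$ children. For a single unknown error variance, three children suffice.

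**Proposition 5 (Sharpness).** *There are Gaussian examples on complete binary trees with the following properties.*

*(a) For any power of two $k$, Theorem 4(a) holds with equality for some $\Gamma$ on a set of coefficients of positive measure.*

*(b) With $\mathcal U=\{tI:0\le t\le1\}$ and Condition 2 in force, two models have the same observed law although their split sets differ by more than $d(M^*)/3$. Both $d(M^*)$ and the separation between groups can be arbitrarily large.*

*(c) With $\Sigma=\frac{1+\sqrt2}{2}\tau^2I$, a one-parameter family containing $\Sigma_U$ and lying between $0$ and $\tau^2I$ has a member that erases more than $d(M^*)/3$ splits for every $\beta^*\in H_{M^*}$. Again $d(M^*)$ can be arbitrarily large.*

By (b), no lower bound on the separation between groups can replace genericity once the error variance is unknown.

### 2.4 Estimator and computation

Now let $\mathcal U$ be a finite grid of $N$ candidates. Put $\widehat\Sigma=n^{-1}\sum_i\widetilde Z_i\widetilde Z_i^\top$ and $\widehat q=n^{-1}\sum_i\widetilde Z_iy_i$. For a candidate $\Gamma$ and a split set $M$, define the *fit* $b\in H_M$ and its *score* $g$ by
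$$g=(\widehat\Sigma-\Gamma)b-\widehat q,\qquad g_M=0.$$
The tuning parameters are a threshold $\lambda$, a size limit $D$ and a curvature bound $\Lambda$. At level $\ell$, two moves are allowed.

* **Split.** Pass to a split set $M\cup F$, with $F$ disjoint from $M$, if $d(M\cup F)\le D$ and $\|g_F\|^2>\ell^2d(F)$.
* **Merge.** Pass to a split set $M\setminus B$, with $B\subseteq M$, if $\|b_B\|^2<\ell^2d(B)/(4\Lambda^2)$.

A split set with $d(M)\le D$ is *$\ell$-stable* if no move is available.

For each $\Gamma$, start with $M=\varnothing$ at level $2^J\lambda$, where $J\ge0$ is the least integer with $2^J\lambda\ge\|\widehat q\|$. This set is stable. Repeatedly halve the level and make moves until the set is stable again, ending at level $\lambda$. Discard $\Gamma$ if a fit is not uniquely defined or some level takes more than $D$ moves.

The estimator $\widehat M$ is a final set with the fewest groups among the remaining candidates, or $\varnothing$ if none remains.

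The search is a tree version of forward–backward selection (Zhang, 2011). Both move criteria are sums over nodes with integer sizes, so dynamic programming on the tree finds a move, or shows that there is none, in $O(pD^2)$ operations. There are at most $NJD$ moves in total.

## 3 Theoretical properties

Fix $\nu,\kappa>0$ and an integer $K\ge2$, and set
$$\mu=\kappa/2,\qquad\Lambda=3\nu^2,\qquad\chi=\Lambda/\mu,\qquad D=\lceil99\chi^2K\rceil.$$
Call a split set $A$ *small* if $d(A)\le2D$. In this section, (1) is required only for $h\in H_A$ with $A$ small. Unless stated otherwise, constants $C$ depend only on $\nu$ and $\kappa$.

### 3.1 Stochastic assumptions and a common event

Write $\|V\|_{\psi_2}=\inf\{s>0:\mathbb E\exp(V^2/s^2)\le2\}$.

**Condition 6 (Tails).** For every small $A$ and unit vector $a\in H_A$, both $\|a^\top Z_i\|_{\psi_2}$ and $\|a^\top U_i\|_{\psi_2}$ are at most $\nu$. Also $\mathbb E\exp(se_i)\le\exp(s^2\sigma^2/2)$ for all real $s$.

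**Condition 7 (Coefficients).** The split set $M^*$ is fixed, with $1\le d(M^*)\le K$. The vector $\beta^*\in H_{M^*}$ is random and independent of all $(Z_i,U_i,e_i)$, and $\|a^\top\beta^*\|_{\psi_2}\le\bar\rho$ for all unit $a$. For each nonempty $F\subseteq M^*$, the law of $\beta^*_F$ given $\beta^*_{M^*\setminus F}$ has a density on $H_F$ bounded by $\rho^{-d(F)}$.

Condition 7 quantifies "almost every" and takes the place of a separation condition. It holds for any centered Gaussian law on $H_{M^*}$ with covariance eigenvalues in $[\rho^2,\bar\rho^2/4]$. Every taxon may have a nonzero coefficient. All probabilities below include the draw of $\beta^*$.

The grid need not contain $\Sigma_U$. Let $\delta$ be any number such that some $\Gamma_0\in\mathcal U$ satisfies
$$\|P_A(\Sigma_U-\Gamma_0)P_{M^*}\|\le\delta\quad\text{for all small }A.$$
For $\alpha\in(0,1)$, set
$$\omega=\frac{\sigma}{\sqrt n}+\bar\rho\left\{\sqrt{\frac{K+\log(1/\alpha)}{n}}+\delta\right\}.$$
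We require, for a sufficiently large $C$,
$$n\ge C\{K+\log(1/\alpha)\},\qquad\lambda\ge C\omega\sqrt{\log(eK/\alpha)}.\tag{3}$$
Let $b^o$ and $g^o$ be the fit and score for $(\Gamma_0,M^*)$, and put $\widehat S=n^{-1}\sum_i\widetilde Z_iU_i^\top$.

**Lemma 8 (Common event).** *Under Conditions 2, 6 and 7 and (3), with probability at least $1-\alpha$,*
$$\max\{\|P_A(\widehat\Sigma-\Sigma)P_A\|,\ \|P_A(\widehat S-\Sigma_U)P_A\|\}\le\kappa/4\tag{4}$$
*for every small $A$, and*
$$\|g^o_B\|\le\frac{\lambda}{4\chi}\sqrt{d(B)}\tag{5}$$
*for every $B$ disjoint from $M^*$ such that $M^*\cup B$ is a small split set.*

### 3.2 Group recovery

**Theorem 9 (Recovery without replicates).** *Assume Conditions 2, 6 and 7 and (3).*

*(a) With probability at least $1-2\alpha$,*
$$\operatorname{dist}(\widehat M,M^*)\le C\left\{\frac{K\lambda}{\rho}+\log\frac{2N}{\alpha}\right\}.$$

*(b) Put $\gamma=CK\lambda/\rho$. For each integer $k\ge0$, the set $\widehat M$ satisfies (2) with probability at least $1-\alpha-\gamma-N\gamma^{k+1}$.*

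Neither bound involves $p$ or the shape of the tree. The selected correction and its fitted coefficients may remain far from the truth.

### 3.3 Parametric and nonparametric error families

Put $\epsilon_n=\{(K+\sigma^2/\rho^2)/n\}^{1/2}$.

**Corollary 10.** *Assume Conditions 2, 6 and 7, with Condition 2 imposed on the whole family under consideration, and let $n\ge CK$. For suitable grids and thresholds, the following hold. Constants may also depend on $\bar\rho/\rho$ and on the Lipschitz constant in (a).*

*(a) If $\Sigma_U\in\{\Gamma_t:t\in[0,1]^k\}$, where $k\ge1$ and $t\mapsto\Gamma_t$ is Lipschitz for the maximum norm, then a grid of $K^k$ points gives*
$$\mathbb E\operatorname{dist}(\widehat M,M^*)\le C\{K\epsilon_n\sqrt{\log K}+k\log K\}.$$
*For fixed $K$, $k$ and $\sigma/\rho$, a grid of $\lceil\sqrt n\rceil^k$ points gives (2) with probability $1-O(n^{-1/2}\log^{k+1}n)$.*

*(b) Suppose the log-errors are independent across taxa with variances $f(x_j)$. Here the $x_j\in[0,1]$ are known, and $f:[0,1]\to[0,\tau^2]$ is an unknown 1-Lipschitz function. A grid of at most $e^{C\sqrt K}$ points gives*
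$$\mathbb E\operatorname{dist}(\widehat M,M^*)\le C(K\epsilon_n+\sqrt K)\sqrt{\log K}.$$

*(c) Suppose the log-errors are independent across taxa, and their variances were drawn independently from an unknown law on $[0,\tau^2]$. Let every true group have at least $w$ taxa. Outside a set of draws of probability $e^{-K}$, whenever the conditions hold given the draw, a grid of $K$ multiples of $I$ gives*
$$\mathbb E\operatorname{dist}(\widehat M,M^*)\le C\{K(\epsilon_n+\sqrt{K/w})\sqrt{\log K}+\log K\}.$$

Suppose $\sigma^2\lesssim K\rho^2$ and $K\to\infty$. The fraction of wrong splits then tends to zero once $n\gg K\log K$, in (b) and in (a) with $k\ll K/\log K$, however large $p$ is.

### 3.4 Lower bounds

Let $k$ and $m$ be powers of two and $K=3km-1$. Take a complete binary tree with $p\ge4km$ leaves, and call its $k$ subtrees at depth $\log_2k$ *clades*. Let $\mathcal P$ be the class of Gaussian models in which:

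* $d(M^*)\le K$ and $\beta^*\sim N(0,\rho^2P_{M^*})$, independently of all $(Z_i,U_i,e_i)$;
* $3I\preceq\Sigma\preceq5I$ and $\operatorname{var}(e_i)\le\sigma^2$;
* the log-errors are independent across taxa, with a variance in $[1-1/m,1]$ that is constant on each clade.

For nonempty $M^*$, these models satisfy Conditions 2, 6 and 7 with universal $\nu$, $\kappa$ and $\bar\rho/\rho$.

**Theorem 11 (Minimax lower bound).** *There are universal constants $c,C_0>0$ such that, if $\sigma\ge C_0\rho$, then for every $n$,*
$$\inf_{\widehat M}\ \sup_{\mathcal P}\ \mathbb E\operatorname{dist}(\widehat M,M^*)\ge c\{K\min(1,\epsilon_n)+k\}.$$
*The first term remains a lower bound when $\Sigma_Z=3I$ and $\Sigma_U=I$ are known.*

This matches Corollary 10(a) up to a factor $\log K$. For $n<CK$, the empty split set already attains the order $K$.

To match Corollary 10(b), take $m=k$ and $x_j=a/k$ on clade $a$. Every variance profile in $\mathcal P$ then extends to a 1-Lipschitz function, and $k\asymp\sqrt K$.

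## 4 Discussion

Within the families studied here, locating the level of an association takes less information than estimating its size. The coefficients can be unidentified while nearly all splits are determined.

The results do not replace replicates when the error covariance is unrestricted, a case that TARCO covers. Theorem 11 with $m=1$ shows that order $K$ unknown parameters already force a constant fraction of errors. Exact ties between distinct groups, such as many zero coefficients, violate Condition 7 and are covered only by the last statement of Theorem 4.

Our tuning uses $K$ and the scale constants, and the grid grows exponentially in $k$. Data-driven tuning, numerical evaluation and the remaining factor $\log K$ are left open.

## Supplementary Material

### S1 Identification

**Proof of Lemma 3.** The left side equals $h^\top\Sigma h-(h^\top\Gamma z-h^\top\Sigma_Ux)$. Since $x\perp z$, we have $h^\top z-h^\top x=\|h\|^2$ and $\|z\|+\|x\|\le\sqrt2\|h\|$. Both $\Gamma$ and $\Sigma_U$ are within $\tau^2/2$ of $(\tau^2/2)I$ in operator norm. Therefore
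$$h^\top\Gamma z-h^\top\Sigma_Ux\le\frac{\tau^2}{2}\{\|h\|^2+\|h\|(\|z\|+\|x\|)\}\le\frac{1+\sqrt2}{2}\tau^2\|h\|^2.$$
If both matrices preserve every $H_u$, the cross terms vanish, and the same quantity equals $z^\top\Gamma z+x^\top\Sigma_Ux\le\tau^2\|h\|^2$. Now apply (1). ∎

**Proof of Theorem 4.** Let $V\subseteq H_{M^*}$ have codimension $r\ge0$. Fix $F\subseteq M^*$ with $d(F)>k+r$, so that $V_F=V\cap H_F$ has dimension greater than $k$. Put $T_t=(\Sigma-\Gamma_t)^{-1}\Sigma_Z$.

If $x\in V_F$ and $(T_tx)_F=0$, Lemma 3 with $z=T_tx$ gives $z=x$. As $z\perp x$, this forces $x=0$. Thus $x\mapsto(T_tx)_F$ is injective on $V_F$. Its Moore–Penrose inverse $G_t$ is Lipschitz in $t$, because the rank is constant and the cube is compact.

Write $\beta^*=x+x'$, with $x\in V_F$ and $x'\in V$ orthogonal to $V_F$. If $(T_t\beta^*)_F=0$ for some $t$, then $x=-G_t(T_tx')_F$. For fixed $x'$, such $x$ lie in a Lipschitz image of $[0,1]^k$, which is null in $V_F$. The set of these $\beta^*$ is closed, so it is null in $V$ by Fubini's theorem.

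Remove these null sets for the finitely many $F$. Since $\beta(\Gamma)$ has zero projection on $M^*\setminus M(\beta(\Gamma))$, part (a) follows. For (b), $\beta(\Sigma_U)=\beta^*$ gives $d(M)\le d(M^*)$, which is the first inequality in (2). ∎

### S2 Proof of Lemma 8

**Counting.** Visit the nodes of a split set $A$ and the roots of its groups in depth-first order, recording whether each is split. This determines $A$ by a prefix-free code of length $|A|+d(A)+1\le2d(A)+1$. So there are at most $2^{4D+1}$ small sets.

Next consider the sets $B$ in (5) with $d(B)=j\ge1$. Such a set splits at most $j$ groups of $M^*$, of which there are at most $K+1$. The codes of its pieces have total length at most $3j$. Hence there are at most $\{8(K+1)\}^j$ such sets.

We use the following standard facts (Vershynin, 2018, Sections 2.7–2.8, 4.2 and 4.4).

* The unit sphere of $\mathbb R^j$ has a $1/2$-net of size at most $5^j$ and a $1/4$-net of size at most $9^j$. These determine vector norms and operator norms, respectively, within a factor of two.
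* An average of $n$ i.i.d. products of two variables with $\psi_2$ norms at most $2\nu$ deviates from its mean by more than $s\nu^2$ with probability at most $2\exp\{-cn\min(s,s^2)\}$.

**The design.** We have $\mathbb E\widehat\Sigma=\Sigma$ and $\mathbb E\widehat S=\Sigma_U$. Take a union bound over small sets and pairs of net points. With probability at least $1-\alpha/2$, all norms in (4) are at most
$$\eta=C\sqrt{\{K+\log(1/\alpha)\}/n}.$$
By (3), $\eta\le\kappa/4$.

Condition 6 gives $h^\top\Sigma h\le2\nu^2\|h\|^2$ on small sets, so $\kappa\le2\nu^2$ and $\chi\ge1$. Thus (4) implies, for all $\Gamma\in\mathcal U$, small $A$ and $h\in H_A$,
$$\mu\|h\|^2\le h^\top(\widehat\Sigma-\Gamma)h\le h^\top\widehat\Sigma h\le\Lambda\|h\|^2.\tag{6}$$

**The score.** Condition on a design $(Z_i,U_i)_{i\le n}$ in this event. Put $Q=\widehat\Sigma-\Gamma_0$ and $\zeta=n^{-1}\sum_i\widetilde Z_ie_i$. Then
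$$\widehat q=(\widehat\Sigma-\widehat S)\beta^*+\zeta.\tag{7}$$
For a unit vector $a\in H_B$, let $\widehat a$ minimize $h^\top Qh$ over $h\in a+H_{M^*}$. Then $(Q\widehat a)_{M^*}=0$, and (6) gives $\|\widehat a\|^2\le\chi$. Since $g^o_{M^*}=0$ and $b^o-\beta^*\in H_{M^*}$,
$$a^\top g^o=\widehat a^\top g^o=\widehat a^\top(Q\beta^*-\widehat q)=\widehat a^\top(\widehat S-\Gamma_0)\beta^*-\widehat a^\top\zeta.$$
The vector $\widehat a$ depends only on the design. The first term on the right has conditional $\psi_2$ norm at most $\bar\rho(\eta+\delta)\sqrt\chi$. The second is conditionally sub-Gaussian with variance proxy at most $\sigma^2\Lambda\chi/n$.

So $a^\top g^o$ has conditional $\psi_2$ norm at most $C\omega$. For some $c'>0$ depending only on $\nu$ and $\kappa$, the probability that (5) fails is at most
$$\sum_{j\ge1}2\{40(K+1)\}^j\exp(-c'j\lambda^2/\omega^2).$$
By (3), this is at most $\alpha/2$. ∎

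### S3 The search at a good candidate

Call a split set $M$ *balanced* if $d(M\setminus M^*)\le16\chi^2d(M^*\setminus M)$.

**Lemma 12.** *If (4) and (5) hold, then $\Gamma_0$ is not discarded, and its final set is balanced.*

**Proof.** Put $\mathcal L(b)=b^\top Qb/2-\widehat q^\top b$. By (6), each fit is the unique minimizer of $\mathcal L$ on its space $H_M$.

*Stable sets.* Suppose $M$ is $\ell$-stable, $\ell\ge\lambda$, and $d(M\cup M^*)\le D$. Put $F=M^*\setminus M$, $B=M\setminus M^*$ and $h=b-b^o$. Both $M\cup M^*$ and $M\cap M^*$ are split sets, so stability gives
$$\|g_F\|\le\ell\sqrt{d(F)},\qquad\|h_B\|=\|b_B\|\ge\frac{\ell\sqrt{d(B)}}{2\Lambda}.$$
With (5), the second inequality gives $\|g^o_B\|\le\mu\|h_B\|/2$. Since $g-g^o=Qh$, $g_M=0$ and $g^o_{M^*}=0$,
$$\mu\|h\|^2\le h_F^\top g_F-h_B^\top g^o_B\le\ell\sqrt{d(F)}\,\|h\|+\frac\mu2\|h\|^2.$$
Hence $\|h\|\le2\ell\sqrt{d(F)}/\mu$. The lower bound on $\|h_B\|$ and convexity on $H_{M\cup M^*}$ now give
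$$d(B)\le16\chi^2d(F),\qquad\mathcal L(b)-\mathcal L(b^o)\le g^\top h\le2\ell^2K/\mu.\tag{8}$$

*Induction over levels.* We show that every level ends with $d(M\cup M^*)\le D$. This holds for the initial empty set. Suppose it holds at level $2\ell$, where $\ell\ge\lambda$, and define
$$\Phi(M)=8\Lambda\ell^{-2}\{\mathcal L(b)-\mathcal L(b^o)\}+2d(M).$$
By (8) at level $2\ell$, level $\ell$ starts with
$$\Phi\le64\chi K+2(1+16\chi^2)K\le98\chi^2K.$$

For a split move, compare the new fit with $b-g_F/\Lambda$. The first term of $\Phi$ falls by at least $4d(F)$, and the second rises by $2d(F)$. For a merge move, compare with $b-b_B$ and use $g_B=0$. The first term rises by at most $d(B)$, and the second falls by $2d(B)$. Thus every move lowers $\Phi$ by at least one.

Whenever $d(M)\le D$, the set $M\cup M^*$ is small, so (5) and (6) give
$$\mathcal L(b)-\mathcal L(b^o)\ge\frac\mu2\|h\|^2-\frac{\ell\sqrt{d(M)}}{4\chi}\|h\|\ge-\frac{\ell^2d(M)}{8\Lambda}.$$
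Therefore $\Phi(M)\ge d(M)\ge0$. The level ends after at most $98\chi^2K\le D$ moves, with $d(M\cup M^*)\le98\chi^2K+K\le D$. This completes the induction, and (8) at level $\lambda$ proves the lemma. ∎

### S4 Proof of Theorem 9

The main step shows that a fixed correction, however wrong, rarely gives a balanced stable set that misses many splits.

**Lemma 13.** *Condition on all $(Z_i,U_i,e_i)$, and suppose (4) holds. Fix $\Gamma\in\mathcal U$ and $j\ge1$. The probability over $\beta^*$ that some balanced set $M$ is $\lambda$-stable for $\Gamma$ and has $d(M^*\setminus M)=j$ is at most $(\gamma_0/j)^j$, where $\gamma_0=CK\lambda/\rho$.*

**Proof.** Fix $F\subseteq M^*$ with $d(F)=j$. Let $\mathcal E_F$ be the set of $\beta\in H_{M^*}$ for which the responses $Z_i^\top\beta+e_i$ admit a balanced $\lambda$-stable set $M$ with $M^*\setminus M=F$. This set is semialgebraic, hence measurable. We show that its sections parallel to $H_F$ have small diameter.

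Take $\beta,\beta'\in\mathcal E_F$ with $x=\beta-\beta'\in H_F$. Let $M,M'$ be corresponding sets, with fits $b,b'$ and scores $g,g'$. Put $A=M^*\cup M\cup M'$. Balance gives $d(A)\le K+32\chi^2K\le D$. It also shows that $d(A\setminus M)$ and $d(A\setminus M')$ are at most $17\chi^2j$. Neither set has a split move to $A$, so
$$\|(g-g')_A\|\le2\chi\lambda\sqrt{17j}.$$

Put $z=b-b'$ and $h=z-x\in H_A$. Both fits omit $F$, so $z_F=0$ and $\|x\|\le\|h\|$. The response noise cancels in (7), leaving
$$g-g'=\widehat\Sigma h-\Gamma z+\widehat Sx.$$
By (4) and Lemma 3,
$$h^\top(g-g')\ge h^\top\{(\Sigma-\Gamma)z-\Sigma_Zx\}-\frac\kappa2\|h\|^2\ge\mu\|h\|^2.$$
Hence $\|x\|\le9\chi\lambda\sqrt j/\mu$.

A ball of radius $s\sqrt j$ in $\mathbb R^j$ has volume at most $(\sqrt{2\pi e}\,s)^j$. Conditioning on $\beta^*_{M^*\setminus F}$ and applying Condition 7 gives $\Pr(\beta^*\in\mathcal E_F)\le(C\lambda/\rho)^j$.

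Finally, choose a basis of $H_{M^*}$ made of bases of the $H_u$. Each $F$ corresponds to a distinct set of $j$ basis vectors, so there are at most $\binom Kj\le(eK/j)^j$ choices of $F$. ∎

**Proof of the theorem.** Work on the event of Lemma 8, and let $M^0$ be the final set for $\Gamma_0$. Put
$$j_0=d(M^*\setminus M^0),\qquad j_1=d(M^*\setminus\widehat M),\qquad j_*=\max(j_0,j_1).$$
Since $d(\widehat M)\le d(M^0)$, Lemma 12 gives
$$d(\widehat M\setminus M^*)\le j_1+(16\chi^2-1)j_0.\tag{9}$$
Thus $\operatorname{dist}(\widehat M,M^*)\le17\chi^2j_*$.

The set $M^0$ is balanced, and by (9) so is $\widehat M$ when $j_1\ge j_0$. In either case, some candidate has a balanced $\lambda$-stable set missing exactly $j_*$ splits. By Lemma 13, for $j\ge1$, the probability that the common event holds and $j_*\ge j$ is at most
$$N\sum_{i\ge j}(\gamma_0/i)^i.\tag{10}$$

For (a), take $j=\lceil\max\{2\gamma_0,\log_2(2N/\alpha)\}\rceil$. Then (10) is at most $2N2^{-j}\le\alpha$.

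For (b), set $\gamma=2\gamma_0$. We may assume $\gamma\le1$. Lemma 13 for $\Gamma_0$ alone bounds the probability of $j_0\ge1$ on the common event by $\sum_{i\ge1}\gamma_0^i\le\gamma$. For $j=k+1$, (10) is at most $N\gamma^{k+1}$. Outside these events, $j_0=0$ and $j_1\le k$, so (9) gives (2). ∎

### S5 Proof of Corollary 10

Take $\alpha=1/K$ and equality for $\lambda$ in (3). The loss never exceeds $K+D$, so Theorem 9(a) gives
$$\mathbb E\operatorname{dist}(\widehat M,M^*)\le C\{K(\epsilon_n+\delta)\sqrt{\log K}+\log(NK)\}.$$
It remains to bound $\delta$ and $N$.

(a) The regular grid of $K^k$ points has $\delta\le C/K$. For the finer grid, take $\alpha=1/n$ instead. Then $\gamma=O(n^{-1/2}\log n)$, and Theorem 9(b) applies.

(b) At points spaced $K^{-1/2}$ apart, round $f$ down to a multiple of $K^{-1/2}$. Consecutive values differ by at most one step. This yields at most $(\tau^2\sqrt K+1)3^{\sqrt K}$ step functions with values in $[0,\tau^2]$, and $\delta\le2K^{-1/2}$. Note that $\tau^2\le2\nu^2$.

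(c) Let $\bar s$ be the mean of the law of the variances $s_j$. For unit vectors $a\in H_A$ and $b\in H_{M^*}$,
$$a^\top(\Sigma_U-\bar sI)b=\sum_ja_jb_j(s_j-\bar s).$$
Since $b$ is constant on groups of at least $w$ taxa, $b_j^2\le1/w$. By Hoeffding's inequality, the sum exceeds $x$ in absolute value with probability at most $2\exp(-2wx^2/\tau^4)$. The counts and nets of Section S2 then give $\delta\le C(\sqrt{K/w}+1/K)$ with probability at least $1-e^{-K}$. ∎

### S6 Sharpness and lower bounds

Use the tree of Section 3.4, and let $v_u$ be a unit vector spanning $H_u$. Let $\mathcal N$ be the $km$ nodes at depth $\log_2(km)$, and write $u',u''$ for the children of $u\in\mathcal N$. Let $M_-$ consist of $\mathcal N$ and its ancestors, and put $M_+=M_-\cup\{u':u\in\mathcal N\}$. Then $d(M_-)=2km-1$ and $d(M_+)=K$.

Let $\Gamma_t$ be the covariance of independent errors with variance $1-t_a$ on clade $a$, and define
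$$\Sigma^\dagger=4I+\sum_{u\in\mathcal N}(v_uv_{u'}^\top+v_{u'}v_u^\top).$$
Both matrices preserve $H_{M_+}$. For $u$ in clade $a$, the operator $\Sigma^\dagger-\Gamma_t$ acts on the plane with basis $(v_u,v_{u'})$ as $\begin{pmatrix}3+t_a&1\\1&3+t_a\end{pmatrix}$. Direct calculation gives
$$\begin{pmatrix}3&1\\1&3\end{pmatrix}\binom{z_1}{z_2}=\begin{pmatrix}3+t&1\\1&3+t\end{pmatrix}\binom{\theta}{0},\qquad\theta=z_1+3z_2,\quad t=-\frac{8z_2}{\theta}.\tag{11}$$
On the rectangle $\mathcal R_m=[1,2]\times[-1/(16m),0]$, we have $\theta\in[1/2,2]$ and $t\in[0,1/m]$.

**Proof of Proposition 5.** In each example $M^*=M_+$ and $\tau=1$.

(a) Take $m=1$, $\Sigma=\Sigma^\dagger$, $\Sigma_U=I$ and the family $\{\Gamma_t:t\in[0,1]^k\}$. Suppose the coordinates of $\beta^*$ in all $k$ planes lie in $\mathcal R_1$. This is a set of positive measure. By (11), some $t$ gives $\beta(\Gamma_t)\in H_{M_-}$.

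(b) Take $k=1$, $\Sigma=\Sigma^\dagger$, $\Sigma_U=I$ and $\beta^*=s\sum_{u\in\mathcal N}(11v_u-v_{u'})$ for any $s>0$. By (11), the uncorrected coefficient is $8s\sum_{u\in\mathcal N}v_u$. The Gaussian regression of $y$ on $\widetilde Z$ is an error-free model with this coefficient and the same observed law. Its split set is $M_-$, at distance $m>K/3$ from $M_+$. All nonzero coefficient differences scale with $s$.

(c) Take $k=1$ and $\Sigma=\frac{1+\sqrt2}{2}I$. Let $\Sigma_U$ be the projection onto the span of the vectors
$$v_{u'}\cos(\pi/8)-v_{u''}\sin(\pi/8),\qquad u\in\mathcal N.$$
Define $\Gamma$ by exchanging $u'$ and $u''$, and let $\mathcal U$ be the segment joining $\Sigma_U$ to $\Gamma$. Then
$$(\Sigma-\Sigma_U)v_{u'}=\frac{\sqrt2}{4}(v_{u'}+v_{u''})=(\Sigma-\Gamma)v_{u''}.$$
Both projections vanish on $H_{M_-}$. So $\beta(\Gamma)$ moves the coefficient of each $v_{u'}$ to $v_{u''}$, erasing all $m$ splits $u'$. ∎

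**Proof of Theorem 11.** Rescale $y$ so that $\rho=1$. We prove each term separately by the method of Assouad (1983), and then average the two bounds.

*The sampling term.* Take $\Sigma_Z=3I$, $\Sigma_U=I$ and $\operatorname{var}(e_i)=\sigma^2$. Form $M^*$ by adding each $u'$ to $M_-$ independently with probability $1/2$.

Fix one $u'$, write $\beta^*=\beta_-+\theta v_{u'}$ with $\beta_-\perp v_{u'}$, and reveal $\beta_-$. Put $s^2=\sigma^2+3\|\beta_-\|^2/4$. Given $\widetilde Z_i$ and $\beta^*$, the response is normal with mean $3\widetilde Z_i^\top\beta^*/4$ and variance $s^2+3\theta^2/4$.

The Kullback–Leibler divergence from the model with $\theta=0$ is at most $3n\theta^2/(2s^2)$. By Pinsker's inequality, the total variation distance is at most $1/2$ when $|\theta|\le s/\sqrt{3n}$. So any test of $\theta=0$ against $\theta\sim N(0,1)$ has average error at least $c\min(1,s/\sqrt n)$.

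The variable $\|\beta_-\|^2$ dominates a chi-squared variable with $d(M_-)\ge K/2$ degrees of freedom. By the Paley–Zygmund inequality, it exceeds $K/4$ with probability at least $1/12$. Summing over the $km\ge K/3$ nodes gives the bound $cK\min(1,\epsilon_n)$.

*The identification term.* Fix $\Sigma=\Sigma^\dagger$ and take $\Sigma_U=\Gamma_t$. Independently for each clade $a$, choose one of two options with equal probability.

* Option 0: set $t_a=0$ and split all $m$ nodes $u'$ in the clade.
* Option 1: draw $t_a$ uniformly from $[0,1/m]$ and split all but one of these nodes, chosen uniformly.

All nodes of $M_-$ are split. Draw $\operatorname{var}(e_i)$ uniformly from $[0,\sigma^2]$.

An estimator $\widehat M$ yields a guess of each option, according to whether it omits some $u'$ in that clade. Its loss is at least the number of wrong guesses. The law of the data depends only on $q$ and $\operatorname{var}(y_i)$, both evaluated at the realized parameters. It therefore suffices to show that each guess has error bounded below by a constant, even when these two quantities are given.

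Fix a clade $a$. Reveal the options, error variances and within-clade coordinates of $\beta^*$ for all other clades. Let $H$ be spanned by the $v_u$ with $u\in M_+$ lying in clade $a$ or above the clades. This space is invariant under $\Sigma^\dagger$ and every $\Gamma_t$. The revealed coordinates contribute known amounts to $q$ and $\operatorname{var}(y_i)$, so we may work in $H$.

Write $t=t_a$. On $H$, the latent covariance is
$$S_t=S_0+t\Pi,\qquad S_0\succeq2I,\qquad0\preceq\Pi\preceq I.$$
Here $\Pi$ is the restriction to $H$ of $P\operatorname{diag}(\mathbf 1_{\text{clade }a})P$. It is the identity on the $3m-1$ coordinates within the clade and has rank at most one on the others. So its rank is at most $3m$.

Let $\beta$ be the component of $\beta^*$ in $H$, and put $z=S_0^{-1}S_t\beta$. Knowing $q$ is equivalent to knowing $z$. Under option 0, $z$ has the standard normal density $\varphi$ on $H$.

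Let $R$ be the projection onto the range of $\Pi$, and put
$$\xi(z)=\|Rz\|^2+\|RS_0^{-1}z\|^2.$$
Under option 0, $\mathbb E\xi\le4m$. The coordinates of $z$ in the $m$ planes fall in $\mathcal R_m$ independently, each with probability at least $c/m$. Hence at least one pair does so with probability at least $2c_1$, for a universal $c_1>0$. Let $\mathcal Z$ be the set where this happens and $\xi\le4m/c_1$. By Markov's inequality, $\int_{\mathcal Z}\varphi\ge c_1$.

Take $z\in\mathcal Z$. By (11), there are a node $u$ and a value $t\in[0,1/m]$ such that $\beta=S_t^{-1}S_0z$ has coordinates $(\theta,0)$ in the plane of $u$, with $\theta\in[1/2,2]$. Thus $(u,t,\beta)$ is a preimage of $z$ under option 1.

From $\beta=z-tS_0^{-1}\Pi\beta$ we get $\|\Pi\beta\|\le\|Rz\|+\|\Pi\beta\|/2$, so $\|\Pi\beta\|\le2\|Rz\|$. The same identity then gives
$$\|\beta\|^2-\|z\|^2\le4t\|RS_0^{-1}z\|\,\|Rz\|+t^2\|Rz\|^2\le3t\xi\le12/c_1,\tag{12}$$
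$$|\beta^\top S_t\beta-z^\top S_0z|=t\,|z^\top\Pi\beta|\le2t\xi\le8/c_1.\tag{13}$$

For $\beta\perp v_{u'}$, the map $(t,\beta)\mapsto z$ has differential $S_0^{-1}S_t(\mathrm d\beta+S_t^{-1}\Pi\beta\,\mathrm dt)$. Its absolute Jacobian is
$$\det(S_0^{-1}S_t)\,\frac{|\theta|}{(3+t)^2-1}.$$
This is nonzero almost everywhere. At the preimage above, it is at most $(1+t/2)^{3m}/4\le e^{3/2}/4$.

Under option 1, the node $u$ has probability $1/m$, the value $t$ has density $m$, and $\beta$ has density $\sqrt{2\pi}\,\varphi(\beta)$ on its hyperplane. By the change-of-variables formula and (12), this preimage contributes at least $c_2\varphi(z)$ to the density of $z$, for a universal $c_2\in(0,1]$.

Given the preimage, $\operatorname{var}(y_i)$ is uniform on an interval of length $\sigma^2$. The same is true given $z$ under option 0. By (13), the two intervals overlap in at least half their length if $\sigma^2\ge C_0^2:=16/c_1$.

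The minimum of the two joint densities of $(z,\operatorname{var}(y_i))$ therefore integrates to at least $c_1c_2/2$. Each guess is wrong with probability at least $c_1c_2/4$. Summing over the $k$ clades completes the proof. ∎
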